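# Optimal Alignment for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately two unknown distributions can be aligned from unpaired samples. The distributions are arbitrary, apart from having intrinsic dimension $d$. The map is chosen from a family with $p$ parameters, and the best map leaves a Wasserstein discrepancy of at most $\eta$. If the samples have sizes $n\ge m$, the optimal discrepancy after alignment is
$$\eta+\Big(\frac{\eta}{n}\Big)^{\frac1{d+1}}+\frac{p^{1/2-1/d}}{\sqrt m}+\Big(\frac{p}{n^2m}\Big)^{\frac1{2d}}.$$
This rate is attained for every such family. It cannot be improved for rotations, for linear maps, or for an explicit family with any given $p$. Minimizing the empirical Wasserstein distance can stall at $m^{-1/d}$, even with unlimited source data. In contrast, a simple correction of the local measure TDAS of Fernando, Habrard, Sebban and Tuytelaars attains the optimal rate for exact linear shifts.

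## 1 Introduction

A classifier is often trained under one distribution, the *source* $P$, and used under another, the *target* $Q$. The sensor or the feature extractor may have changed in between. In *unsupervised domain adaptation* (DA), no target labels are available. A common remedy is to learn a map $g$ that brings the source close to the target, and to train on the mapped data. The justification is that the target error is bounded by the source error, a divergence between the domains, and the error of the best joint hypothesis [2, 3].

Subspace alignment, introduced by Fernando et al. [1], follows this strategy with a linear map. Its authors argue that a divergence measured by a global classifier is ill suited to nearest neighbour rules. They propose a local measure, the *target density around source* (TDAS), which counts target points near source points, and they use it to rank alignments. Their consistency theorem shows that the learned map is stable. It leaves two questions open. How much can the true divergence be reduced from finite samples? Can a local count identify the best map?

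In this paper we answer both questions for the 1-Wasserstein distance $W$. This distance controls every Lipschitz function of the features, including local ones. In dimension $d\ge3$, a sample of size $m$ determines a distribution only to accuracy $m^{-1/d}$ in $W$, and this is the usual guarantee for alignment. We show that alignment is easier than learning either distribution. For linear maps, the optimal rates are as follows, up to logarithms.

| Situation | Optimal discrepancy |
|---|---|
| Exact shift, two samples of size $n$ | $n^{-3/(2d)}$ |
| Exact shift, $m\le n\le m^{(d-1)/2}$ | $(n^2m)^{-1/(2d)}$ |
| Exact shift, $n\ge m^{(d-1)/2}$ | $m^{-1/2}$ |
| Best map leaves discrepancy $\eta$ | add $\eta+(\eta/n)^{1/(d+1)}$ |

For example, arbitrary three-dimensional distributions can be registered at nearly the parametric rate. No density, smoothness or eigengap is assumed.

The idea is that two candidate maps can be compared on the source data alone. Their images define a local classifier, which is then evaluated on the target. This classifier is useful even at scales where almost every neighbourhood is empty. For exact shifts a single score is enough: replace each count in TDAS by its harmonic number, and add a term for the number of occupied neighbourhoods.

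Section 2 discusses earlier work. Section 3 states the main theorem and analyzes the two algorithms. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Related work

Alignment by minimizing an empirical transport cost is studied in [4, 5]. The empirical Procrustes–Wasserstein *distance* converges at the sharp rate $n^{-1/d}$ [6]. That result concerns the value of the optimization problem, whereas we study the quality of the selected map. Procrustes matching [7] treats Gaussian samples that are secretly paired. Our two samples are independent. Identifiability of linear shifts is studied in [8].

Our first algorithm is a minimum distance estimator in the sense of Yatracos [9]. Used with empirical Kantorovich potentials, that principle gives about $3\eta+n^{-1/d}+\sqrt{p/m}$. The main difficulty is to go below $n^{-1/d}$. We also use randomly shifted grids [10] and the dyadic bound on $W$ [11].

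The closest work is in distribution testing. Do Ba et al. [12] test closeness in $W$ at accuracy $\varepsilon$ with about $\varepsilon^{-2d/3}$ samples. Thus the exponent in the first row of the table is known for testing. Gerber and Polyanskiy [13] study the choice between two hypotheses that are known only through samples. On $k$ symbols, their trade-off includes the regime $n^2m\asymp k^2$. Our local classifier is a smoothed version of the count comparison of Gerber, Han and Polyanskiy [14].

Our lower bounds adapt the heavy and light elements of [15] and the moment matching of [16]. The cost of misspecification in discrete testing is determined in [17]. Proper scores that use only samples from a model are studied in [18].

In summary, we add to this work a joint rate in both sample sizes, the size of the family and the misspecification. Our lower bounds apply to the choice of a map, whose loss depends on the unknown source. We also give a one-line score that is optimal for exact linear shifts.

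## 3 DA based on local counts

We observe $n_S$ independent points from $P$ and, independently, $n_T$ independent points from $Q$. We write $gP$ for the image of $P$ under $g$, and $\mu f=\int f\,d\mu$. Then $W(\mu,\mu')=\sup(\mu-\mu')f$ over 1-Lipschitz $f$. We use the standard inequalities of Hoeffding, Bernstein and McDiarmid [19].

### 3.1 Setting and main result

Fix integers $3\le d\le D$ and constants $A\ge3^d$, $L\ge2$. The constants $c,C$, and those hidden in $\lesssim$, depend only on these four numbers.

Let $\mathcal P$ be the set of distributions on the unit ball of $\mathbb R^D$ whose support can be covered by $Ah^{-d}$ balls of radius $h$, for every $h\le1$. The support is unknown.

Let $\mathcal G$ be a known family of bijections of $\mathbb R^D$. Each $g\in\mathcal G$ and its inverse are $L$-Lipschitz and move the origin by at most $L$. We measure the size of $\mathcal G$ in two ways.

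- $\mathcal G$ has **$p$ parameters** if, for every $u\le1$, both $\mathcal G$ and $\mathcal G^{-1}$ contain a $u$-net of size at most $(L/u)^p$, in the uniform norm on the unit ball.
- $\mathcal G$ has **$p$ switches** if the following holds. The ball of radius $1/2$ in $\mathbb R^d\subseteq\mathbb R^D$ contains $p$ disjoint balls, called *blocks*, of radius at least $p^{-1/d}/L$. For every $s\in\{\pm1\}^p$, some $g_s\in\mathcal G$ acts on block $b$ as the identity if $s_b=1$, and as a half-turn if $s_b=-1$. The half-turn negates the first two coordinates about the centre of the block.

For large enough $L$, the rotations and the boundedly invertible linear maps have $O(1)$ parameters and one switch. For general $p$, take well separated blocks. Rotate each by its own angle in $[0,\pi]$, letting the angle decrease linearly to zero at twice the radius. This family has $p$ parameters and $p$ switches.

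The minimax risk, over estimators $\hat g$ with values in $\mathcal G$, is
$$R=\inf_{\hat g}\ \sup\Big\{\mathbb E\,W(\hat gP,Q):\ P,Q\in\mathcal P,\ \inf_{g\in\mathcal G}W(gP,Q)\le\eta\Big\}.$$
Put $n=\max(n_S,n_T)$, $m=\min(n_S,n_T)$, $\lambda=\log m$, and
$$\varepsilon=\frac{p^{1/2-1/d}}{\sqrt m}+\Big(\frac p{n^2m}\Big)^{\frac1{2d}}+\Big(\frac\eta n\Big)^{\frac1{d+1}}.\tag{1}$$

**Theorem 1.** *Let $m\ge\max(p,3)$ and $0\le\eta\le1$.*

1. *If $\mathcal G$ has $p$ parameters, then $R\lesssim\eta+\lambda^{3/2}\varepsilon$.*
2. *If $\mathcal G$ has $p$ switches, then $R\gtrsim\eta+\lambda^{-1/2}\varepsilon$. When $\eta=0$, $R\gtrsim\varepsilon$.*

We make two reductions. First, $W(gP,Q)$ and $W(P,g^{-1}Q)$ agree within a factor $L$, and the assumptions are preserved by inversion. So we assume $n_S=n$. Second, when $n\ge m^d$, the last two terms of (1) are at most $m^{-1/2}$. We may then discard source points in the upper bound, while the lower bounds for $\eta$ and for the first term will hold for every $n$. So we assume $n\le m^d$, which gives $\log n\lesssim\lambda$.

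The loss is bounded, so events of probability $O(m^{-1/2})$ can be ignored in upper bounds.

### 3.2 Local discriminators

Scales $h$ range over $1,\frac12,\frac14,\dots$. Let $\xi$ be uniform on $[0,1)^D$. The grids $\xi+h\mathbb Z^D$ define nested partitions into cubic *cells*. For a signed measure $\mu$, set
$$\delta_{h,\xi}(\mu)=\sum_{\text{cells }b}|\mu(b)|,\qquad \|\mu\|_h=h\,\mathbb E_\xi\,\delta_{h,\xi}(\mu),\qquad \kappa_h=\frac{h^{-d}}n .$$
For distributions on the ball of radius $2L$, and for every $\xi$,
$$W(\mu,\mu')\lesssim\sum_hh\,\delta_{h,\xi}(\mu-\mu'),\qquad \|\mu-\mu'\|_h\le2\sqrt D\,W(\mu,\mu').\tag{2}$$
The first inequality is the dyadic bound [11], obtained by matching mass in the smallest possible cell. The second holds because the grid separates $y$ from $y'$ with probability at most $\sqrt D|y-y'|/h$.

An $L$-Lipschitz image of a support from $\mathcal P$ meets $O(h^{-d})$ cells. By Cauchy–Schwarz, the empirical measure $\hat\mu$ of $N$ independent points in such a set satisfies
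$$\mathbb E\,\delta_{h,\xi}(\hat\mu-\mathbb E\hat\mu)\lesssim\sqrt{h^{-d}/N}.\tag{3}$$
With (2) and $\delta_{h,\xi}\le2$, this gives the usual bound $\mathbb EW(\hat\mu,\mathbb E\hat\mu)\lesssim N^{-1/d}$.

Split the source sample into three nearly equal parts. From each of the first two, keep an independent Poisson number of points with mean $\nu=n/10$. There are enough points except with probability $O(1/n)$, so we treat these as two independent Poisson processes with intensity $\nu P$.

Let $N_g(b)$ count the points of the first process that $g$ sends into cell $b$. Define $N'_{g'}(b)$ in the same way from the second process. Let $b(y)$ be the cell containing $y$. The *local discriminator* between $g$ and $g'$ is
$$f_{h,g,g'}(y)=\frac h{2\sqrt D}\,\mathbb E_\xi\operatorname{sign}\big(N_g(b(y))-N'_{g'}(b(y))\big).$$
It is 1-Lipschitz and bounded by $h$. We first study one cell.

**Lemma 1.** *Let $N,N'$ be independent Poisson variables with means $x,y$, and let $Z=(x-y)\operatorname{sign}(N-N')$. Then*
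$$\mathbb EZ\gtrsim\frac{(x-y)^2}{1+\sqrt{x+y}+|x-y|},$$
*and $Z-\mathbb EZ$ is sub-Gaussian with variance proxy $O(x+y)$.*

*Proof.* Assume $x>y$ and put $S=N-N'$. Since $\Pr(S=j)\ge\Pr(S=-j)$ for $j>0$, for every $t$ we have
$$\mathbb E\operatorname{sign}S\ge\mathbb E\sin(tS)=e^{-(x+y)(1-\cos t)}\sin\big((x-y)\sin t\big).$$
Take $t=(1+\sqrt{x+y}+x-y)^{-1}$. The right side is then at least $e^{-1/2}(x-y)t/4$, which proves the first claim.

The variable $V=x-y-Z$ lies in $[0,2(x-y)]$. By Chernoff's bound,
$$\Pr(V>0)=\Pr(S\le0)\le e^{-(\sqrt x-\sqrt y)^2}\le e^{-(x-y)^2/(2(x+y))}.$$
Hence $\Pr(V>t)\le e^{-t^2/(8(x+y))}$ for all $t>0$. ∎

**Lemma 2.** *Fix $h,g,g'$ and $t>0$, and put $e=\|gP-g'P\|_h$. With probability at least $1-\exp(-t)$,*
$$(gP-g'P)f_{h,g,g'}\ \ge\ \frac{c\,e^2}{h(\kappa_h+\sqrt{\kappa_h})+e}-Ch\sqrt{t/n}.$$

*Proof.* Fix $\xi$ and write $\delta=\delta_{h,\xi}(gP-g'P)$. Apply Lemma 1 with $x=\nu\,gP(b)$ and $y=\nu\,g'P(b)$ to each of the $k\lesssim h^{-d}$ cells with positive mass. The resulting variables $Z_b$ are independent. By Cauchy–Schwarz,
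$$\mathbb E\,\frac1\nu\sum_bZ_b\gtrsim\frac{\nu\delta^2}{k+\sqrt{2\nu k}+\nu\delta}\gtrsim\frac{\delta^2}{\kappa_h+\sqrt{\kappa_h}+\delta}.$$
After centring, this sum is sub-Gaussian with variance proxy $O(1/n)$.

Now average over $\xi$. Jensen's inequality preserves the bound on the moment generating function. It also preserves the bound on the mean, which is convex in $\delta$. Multiplying by $h/(2\sqrt D)$ proves the lemma. ∎

At large scales a direct union bound loses a power of $p$. The next lemma avoids this loss. Let $r$ be the largest scale not exceeding $p^{-1/d}$.

**Lemma 3.** *Let $\hat\mu$ be the empirical measure of $N\gtrsim m$ points from $\mu\in\mathcal P$. Consider $\exp(O(p\lambda))$ fixed seminorms $Z$, each of one of two forms:*

- *$Z(\cdot)=|(\cdot)f|$, with $f$ an $L$-Lipschitz function;*
- *$Z(\cdot)=\|g(\cdot)\|_h$, with $g\in\mathcal G$ and $h\ge r$.*

*With probability $1-O(1/n)$, all of them satisfy $Z(\hat\mu-\mu)\lesssim r\sqrt{p\lambda/m}$.*

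*Proof.* Condition on the cell of each sample point in the unshifted grid of scale $r$. Let $\bar\mu$ be the conditional mean of $\hat\mu$. For $h\ge r$, the measures $\bar\mu$ and $\hat\mu$ have the same cell masses in the unshifted grid. For $h<r$, we have $\delta_{h,0}(\bar\mu-\mu)=\delta_{r,0}(\hat\mu-\mu)$. So (2) and (3) give
$$\mathbb EW(\bar\mu,\mu)\lesssim\sum_{h\ge r}h^{1-d/2}m^{-1/2}\lesssim r\sqrt{p/m}.$$
By McDiarmid's inequality, $W(\bar\mu,\mu)$ exceeds its mean by at most $C\sqrt{\lambda/m}$, with probability $1-1/n$. Since $r\sqrt p\gtrsim1$ and $Z(\bar\mu-\mu)\lesssim W(\bar\mu,\mu)$, this bounds every $Z(\bar\mu-\mu)$.

Conditionally, the points are independent. Moving one within its cell changes $Z(\hat\mu-\bar\mu)$ by $O(r/N)$. The conditional mean of this quantity is $O(r/\sqrt m)$ for the first form. By (3), it is $O(h^{1-d/2}m^{-1/2})=O(r\sqrt{p/m})$ for the second. A conditional application of McDiarmid's inequality and a union bound finish the proof. ∎

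### 3.3 Domain adaptation with local discriminators

Let $\mathcal G_0$ be an $n^{-2}$-net of $\mathcal G$, so that $\log|\mathcal G_0|\lesssim p\lambda$. Let $\hat P_1$ and $\hat P_3$ be the empirical measures of the first and third source parts, and $\hat Q$ that of the target. For a large constant $C_1$, put
$$t_h=C_1\min(h,r)\sqrt{p\lambda/m}.$$

> **Algorithm 1.**
> 1. For $g,g'\in\mathcal G_0$ and $1/n\le h\le1$, form $f_{h,g,g'}$ and give it the penalty $t(f)=t_h$.
> 2. For $g,g'\in\mathcal G_0$, form a 1-Lipschitz function attaining $W(g\hat P_1,g'\hat P_1)$, and give it the penalty $t(f)=t_1$.
> 3. Return a map $\hat g\in\mathcal G_0$ minimizing $\max_f\{|(g\hat P_3-\hat Q)f|-t(f)\}$, where $f$ ranges over all these functions.

The algorithm does not use $\eta$. Its guarantee proves the first part of Theorem 1.

**Theorem 2.** *Algorithm 1 satisfies $\mathbb E\,W(\hat gP,Q)\le3\eta+C\lambda^{3/2}\varepsilon$.*

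*Proof.* Choose $g_0\in\mathcal G_0$ with $W(g_0P,Q)\le\eta':=\eta+2n^{-2}$. The functions $f$ are independent of $\hat P_3$ and $\hat Q$. With probability $1-O(1/n)$, for all $f$ and all $g\in\mathcal G_0$,
$$|(g\hat P_3-\hat Q)f-(gP-Q)f|\le t(f).$$
This follows from Hoeffding's inequality for the local discriminators with $h\le r$, and from Lemma 3 for the other functions. The objective at $g_0$ is therefore at most $\eta'$, and so is the objective at $\hat g$. Hence, for all $f$,
$$|(\hat gP-g_0P)f|\le2\eta'+2t(f).\tag{4}$$

*Case $\eta\ge n^{-1/d}$.* Apply (4) to the function from step 2 for the pair $(\hat g,g_0)$. This gives
$$W(\hat gP,Q)\le3\eta'+2t_1+4L\,W(\hat P_1,P).$$
The last term has mean $O(n^{-1/d})$, and $n^{-1/d}\le(\eta/n)^{1/(d+1)}\le\varepsilon$. The claim follows.

*Case $\eta<n^{-1/d}$.* Now (1) gives
$$\eta'\lesssim\varepsilon,\qquad \eta'/n\lesssim\varepsilon^{d+1},\qquad \sqrt{p/m}\le n\varepsilon^d,\qquad r\sqrt{p/m}\le\varepsilon.$$
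Put $e_h=\|\hat gP-g_0P\|_h$. We bound it in three ranges of $h$.

For $h<\varepsilon$, use $e_h\le2h$. These scales contribute $O(\varepsilon)$ in total.

For $h>r$, apply Lemma 3 to the two Poisson samples, conditionally on their sizes. These sizes are $\nu(1+O(\sqrt{\lambda/n}))$ with probability $1-O(1/n)$. So, for all $g\in\mathcal G_0$, the mapped counting measures divided by $\nu$ are within $O(t_1)$ of $gP$ in $\|\cdot\|_h$. Use the inequality $a\operatorname{sign}\hat a\ge|a|-2|\hat a-a|$ in each cell, together with (4). This gives $e_h\lesssim\eta'+t_1\lesssim\sqrt\lambda\,\varepsilon$.

For $\varepsilon\le h\le r$, apply Lemma 2 to all pairs and scales with $t=Cp\lambda$. With (4), it gives
$$e_h\lesssim(\eta'+t_h)+\big[(\eta'+t_h)\,h(\kappa_h+\sqrt{\kappa_h})\big]^{1/2}.$$
In this range we claim that
$$h^2\kappa_h\sqrt{p/m}\lesssim\varepsilon^2,\qquad h^2\sqrt{\kappa_h\,p/m}\lesssim\varepsilon^2,\tag{5}$$
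$$\eta'h\kappa_h\lesssim\varepsilon^2,\qquad \eta'h\sqrt{\kappa_h}\lesssim\varepsilon^2.$$
The first, third and fourth quantities decrease in $h$. At $h=\varepsilon$ they are bounded by the consequences of (1) listed above. The second is a power of $h$, so it suffices to check the endpoints. At $h=\varepsilon$ it is at most $\varepsilon^2(p/m)^{1/4}$. At $h=r$ it is $O(r^2p/m)$. This proves the claim, and therefore $e_h\lesssim\sqrt\lambda\,\varepsilon$.

There are $O(\lambda)$ scales above $\varepsilon$. Averaging (2) over $\xi$ gives $W(\hat gP,g_0P)\lesssim\lambda^{3/2}\varepsilon$. ∎

### 3.4 An optimal version of TDAS

If cells are taken as neighbourhoods, the TDAS of [1] is proportional to $\sum_jN_g(b(y_j))$, where $y_1,\dots,y_m$ are the target points. Its expectation is linear in $gP$. It therefore rewards maps that concentrate the source where the target is densest. The following correction removes this bias.

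In this subsection $\eta=0$, the constants may depend on $p$, and $\varepsilon=m^{-1/2}+(n^2m)^{-1/(2d)}$. Keep a Poisson number of source points with mean $\nu=n/2$, and draw one shift $\xi$. Let $H(j)=1+\frac12+\dots+\frac1j$, with $H(0)=0$. The *harmonic TDAS* at scale $h$ is
$$S_h(g)=\frac1m\sum_{j=1}^mH\big(N_g(b(y_j))\big)+\frac{\#\{b:N_g(b)>0\}}{\nu}.$$

> **Algorithm 2.** Return a map $\hat g\in\mathcal G_0$ maximizing $\sum_{\varepsilon\le h\le1}h^2(1+\kappa_h)S_h(g)$.

The analysis rests on the function $u_x(j)=xH(j)+\mathbf 1_{j>0}-j$.

**Lemma 4.** *Let $0\le x\le n$. If $N^0$ and $N$ are Poisson with means $x$ and $y$, then*
$$\mathbb Eu_x(N^0)-\mathbb Eu_x(N)\ge\frac{(x-y)^2}{2(1+x+y)}.\tag{6}$$
*Moreover, put $\Delta(j)=(\sqrt j-\sqrt x)^2$. There are numbers $a_x,a'_x$ such that, for all $j\ge0$,*
$$-C\lambda(1+\Delta(j))\le u_x(j)-a_x\le C-\tfrac12\Delta(j),\tag{7}$$
$$x(H(j)-a'_x)^2\lesssim\lambda^2(1+\Delta(j)).\tag{8}$$

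*Proof.* Differentiating the Poisson expectation gives
$$\frac d{dy}\mathbb Eu_x(N)=\mathbb E[u_x(N+1)-u_x(N)]=(x-y)\frac{1-e^{-y}}y.$$
Integrate from $x$ to $y$ and use $(1-e^{-t})/t\ge1/(1+t)$. This proves (6).

For $x\le1$, take $a_x=a'_x=0$. Then (7) and (8) follow from $H(j)\le1+\log(1+j)$ and $j/2-1\le\Delta(j)\le j+1$.

For $x>1$, put $v=j+1$. Write $H(j)=\log v+\gamma_E-\theta$, where $\gamma_E$ is Euler's constant and $0\le\theta\le1/v$. Take $a'_x=\log x+\gamma_E$ and $a_x=xa'_x-x$. Then
$$u_x(j)-a_x=-K-x\theta+O(1),\qquad K=x\log(x/v)+v-x\ge(\sqrt v-\sqrt x)^2.$$
This gives the upper bound in (7). If $v\ge x/4$, then $x\theta\le4$, and both $K$ and $x\log^2(v/x)$ are $O((\sqrt v-\sqrt x)^2)$. If $v<x/4$, then $x\le4(\sqrt v-\sqrt x)^2$ and $|\log(v/x)|\lesssim\lambda$. The remaining bounds follow in both cases. ∎

**Theorem 3.** *If $\eta=0$, Algorithm 2 satisfies*
$$\mathbb E\,W(\hat gP,Q)\lesssim\lambda^3\big(m^{-1/2}+(n^2m)^{-1/(2d)}\big).$$

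*Proof.* Choose $g_0\in\mathcal G_0$ with $W(g_0P,Q)\le2n^{-2}$. Couple the target sample optimally with a sample from $g_0P$. Some coupled pair is separated by one of the grids with probability $O(mn^{-2}/\varepsilon)=O(m^{-1/2})$. So we may assume $Q=g_0P$, and then fix $\xi$.

Fix $h$ and $g$. For each of the $k\lesssim h^{-d}$ cells with positive mass, put
$$x_b=\nu Q(b),\qquad y_b=\nu\,gP(b),\qquad \chi_b=\frac{(x_b-y_b)^2}{1+x_b+y_b}.$$
Let $X=\nu^{-1}\sum_b\chi_b$. Note that $\chi_b/2\le(\sqrt{x_b}-\sqrt{y_b})^2\le2\chi_b+1$. Write $N_b=N_g(b)$ and $N_b^0=N_{g_0}(b)$. Since $\sum_bN_b=\sum_bN_b^0$, the expectation over the target sample is
$$\mathbb E_T[S_h(g_0)-S_h(g)]=\frac1\nu\sum_b\big[u_{x_b}(N_b^0)-u_{x_b}(N_b)\big].\tag{9}$$

There are polynomially many triples $(h,g,b)$. All estimates below therefore hold simultaneously with probability $1-O(1/n)$. A Poisson variable with mean $y$ satisfies $\Pr(|\sqrt N-\sqrt y|>t)\le2e^{-t^2}$. In particular, every count satisfies $(\sqrt N-\sqrt{\mathbb EN})^2\lesssim\lambda$.

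*Source fluctuations.* Call a cell *far* if $\chi_b>C_2\lambda^2$, for a large constant $C_2$. By (7), the summand of a far cell in (9) is at least $\chi_b/16$.

Every other summand has mean at least $\chi_b/2$, by (6). Among these cells, at most $\min(k,2\nu)$ have $x_b+y_b>1$. For them, (7) shows that $u_{x_b}(N_b)-a_{x_b}$ has sub-exponential norm $O(\lambda^3)$. In the remaining cells $|u_{x_b}(N_b)|\le N_b$. Their $q$th absolute moments are at most $q!\,y_b$, and these $y_b$ sum to at most $\min(k,\nu)$. The same bounds hold for $N_b^0$.

Apply Bernstein's inequality separately to the two sums of independent variables. With $\bar\kappa=\min(1,\kappa_h)$, we find that (9) is at least
$$X/16-C\lambda^4\sqrt{\bar\kappa/n}.$$

*Target fluctuations.* Given the source, we average $m$ independent copies of $H(N_b^0)-H(N_b)$, where $b$ has law $x_b/\nu$. This variable is $O(\lambda)$. By that bound and (8), its second moment is $O(\lambda^3(\bar\kappa+X))$. Bernstein's inequality bounds the deviation by $X/32+C\lambda^4(\sqrt{\bar\kappa/m}+1/m)$. Altogether,
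$$S_h(g_0)-S_h(g)\ge X/32-C\lambda^4\big(\sqrt{\bar\kappa/m}+1/m\big).$$

By Cauchy–Schwarz, $(1+\kappa_h)X\gtrsim\delta_{h,\xi}(gP-Q)^2$. Take $g=\hat g$, multiply by $h^2(1+\kappa_h)$ and sum over the scales. The left side is then nonpositive, so
$$\sum_{h\ge\varepsilon}h^2\delta_{h,\xi}(\hat gP-Q)^2\lesssim\lambda^4\sum_{h\ge\varepsilon}\Big(\frac{h^2(\kappa_h+\sqrt{\kappa_h})}{\sqrt m}+\frac1m\Big)\lesssim\lambda^5\varepsilon^2.$$
The last step is (5) with $p=r=1$. Cauchy–Schwarz over the scales and (2) finish the proof. ∎

## 4 Lower bounds

We now prove the second part of Theorem 1. It is not enough to show that the switches are hard to guess. The loss depends on the unknown $P$, so some other map might align the domains anyway. Lemma 5 rules this out.

### 4.1 Construction of the source and target domains

Let $k$ be a multiple of $p$. In this section $h=ck^{-1/d}$, with $c$ small. Place $k/p$ *sites* in each block. Site $i$ consists of four points $z_i,z_i',\sigma z_i,\sigma z_i'$, where $\sigma$ is the half-turn of its block and $|z_i-z_i'|=2h$. Taking the $z_i,z_i'$ from a lattice in one half of each block, we can keep all $4k$ points at mutual distance at least $2h$.

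Let $\alpha_i^+$ be uniform on $\{z_i,\sigma z_i'\}$ and let $\alpha_i^-$ be uniform on $\{z_i',\sigma z_i\}$. The half-turn exchanges these two measures, and $W(\alpha_i^+,\alpha_i^-)\le2h$.

Let $B_i$ be the sum of the functions $(h-|\cdot-z|)_+$ over the atoms $z$ of $\alpha_i^+$, minus the same sum for $\alpha_i^-$. Then $\alpha_j^\pm B_i=\pm h\mathbf 1_{i=j}$. Any signed sum of distinct $B_i$ is 1-Lipschitz and bounded by $h$.

Draw uniform signs $s_b$ for the blocks and $\omega_i$ for the sites. Write $s(i)$ for the sign of the block containing site $i$. Independently, draw i.i.d. *types* $(v_i,w_i,\tau_i)$, with $v_i,w_i\ge0$ and $\tau_i=\pm1$. Set
$$\tilde P=\sum_i\big[v_i(\alpha_i^++\alpha_i^-)+w_i\alpha_i^{\omega_i}\big],\qquad \tilde Q=\sum_i\big[v_i(\alpha_i^++\alpha_i^-)+w_i\alpha_i^{s(i)\tau_i\omega_i}\big].$$
These measures have the same mass $M$. Let $P=\tilde P/M$ and $Q=\tilde Q/M$. Call a site *exceptional* if $(w_i,\tau_i)\ne(1/k,1)$, and put
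$$Y=2\sum_iv_i+\sum_{i\text{ exceptional}}(w_i+1/k)\ \ge\ |M-1|.$$

The observations are Poisson processes with intensities $\nu\tilde P$ and $\nu'\tilde Q$, where $\nu\ge1000n$ and $\nu'\ge1000m$. The counts on the supports of the $\alpha_i^\pm$ are sufficient statistics.

**Lemma 5.** *Let $\gamma=10^{-3}$. Suppose that:*

- *(A) $\mathbb EY\le\gamma$ and $\nu+\nu'\le\gamma k$;*
- *(B) $2h\,\mathbb E\sum_{i:\tau_i=-1}w_i\le\gamma\eta$;*
- *(C) in each block, the laws of the counts given $s_b=1$ and given $s_b=-1$ are within $1/10$ in total variation.*

*Then $R\ge h/2$.*

*Proof.* Apply any estimator to $n$ source points and $m$ target points chosen at random from the two processes. If there are too few points, return a fixed map. Let $I$ be the set of sites at which neither process has a point. Define
$$F=\sum_{i\in I}s(i)\omega_iB_i,\qquad \Lambda=\tilde QF-\tilde P(F\circ\hat g).$$

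Given the observations, $s$, the types and the $\omega_j$ with $j\notin I$, the signs $(\omega_i)_{i\in I}$ are still independent and uniform. Averaging over them gives
$$\mathbb E\Lambda=\mathbb E\sum_{i\in I}w_i\big(h\tau_i-s(i)c_i\big),\qquad c_i=\tfrac12(\alpha_i^+-\alpha_i^-)(B_i\circ\hat g).$$
The variable $c_i\mathbf 1_{i\in I}$ is bounded by $h$. It depends only on the observations and on independent randomness. So (C) gives $\mathbb E[s(i)c_i\mathbf 1_{i\in I}]\le h/10$. By (A), $\mathbb E|I|\ge(1-2\gamma)k$. Replacing the exceptional types by $(1/k,1)$ changes the sum by at most $2hY$. Hence
$$\mathbb E\Lambda\ge h(1-4\gamma-1/10).$$

Consider the event that $Y\le1/2$, that $W(g_sP,Q)\le\eta$, and that both processes have enough points. By (A), (B) and the inequalities of Markov and Chebyshev, it has probability at least $0.99$. On this event, $\Lambda\le\frac32W(\hat gP,Q)$ and the pair $(P,Q)$ is admissible. Given that pair and the sizes of the processes, the selected points are i.i.d. samples from $P$ and $Q$.

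Since $|\Lambda|\le2h(1+Y)$, the complementary event contributes at most $0.022h$ to $\mathbb E\Lambda$. The worst-case risk of the estimator is therefore at least $h/2$. ∎

### 4.2 Proof of the second part of Theorem 1

We prove a lower bound for each of the four terms.

**The term $\eta$.** Let $P$ be a point mass at the centre $z$ of a block. Let $Q$ be uniform on $z\pm\frac\eta2e_1$. This pair is admissible, and every map has loss at least $\eta/2$.

**The term $p^{1/2-1/d}m^{-1/2}$.** Take $k=p$ and $\delta=c\sqrt{p/m}$. Set
$$P=\frac1p\sum_i\big[(\tfrac12+\delta)\alpha_i^++(\tfrac12-\delta)\alpha_i^-\big],\qquad Q_s=g_sP.$$
Here $P$ is fixed, so $\hat gP$ is an estimator of $Q_s$. Testing against signed sums of the $B_i$ gives
$$W(Q_s,Q_{s'})\ge\frac{4\delta h}p\,\#\{b:s_b\ne s'_b\}.$$
For neighbouring $s$ and $s'$, the two target samples have Kullback–Leibler divergence $O(m\delta^2/p)$. Assouad's lemma [20] gives $R\gtrsim\delta h$, as required.

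**The term $(p/(n^2m))^{1/(2d)}$.** We hide the informative coincidences among rare, heavy, symmetric sites. Take $\nu=1000n$ and $\nu'=1000m$. Put $x=\nu/k\le1$ and $\rho=m/n$. Let $w_i=1/k$ and $\tau_i=1$ always. Let $v_i=1/\nu$ with probability $\gamma x/2$, and $v_i=0$ otherwise. Then $\mathbb EY=\gamma$, and (B) holds even when $\eta=0$.

Let $\pi^\pm$ be the law of the four counts at one site, given $s(i)=\pm1$. Let $\zeta=\nu v_i(1,1)$, $e_+=(1,0)$ and $e_-=(0,1)$. Write $\operatorname{Poi}$ for a product of Poisson laws, and set
$$T_{\rho,\zeta}=\operatorname{Poi}\big(\rho(\zeta+xe_+)\big)-\operatorname{Poi}\big(\rho(\zeta+xe_-)\big).$$
Averaging over $\omega_i$ gives
$$\pi^+-\pi^-=\tfrac12\,\mathbb E_\zeta\,[T_{1,\zeta}\otimes T_{\rho,\zeta}].$$
The heavy type alone gives the pointwise bound
$$\pi^\pm\gtrsim x\,\operatorname{Poi}(1,1)\otimes\operatorname{Poi}(\rho,\rho).$$

We use the identity $\sum_j\operatorname{Poi}_a(j)\operatorname{Poi}_b(j)/\operatorname{Poi}_c(j)=e^{(a-c)(b-c)/c}$. With $q_\pm=\zeta-(1,1)+xe_\pm$, it yields
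$$\sum\frac{T_{\rho,\zeta}^2}{\operatorname{Poi}(\rho,\rho)}=2\big(e^{\rho|q_+|^2}-e^{\rho\langle q_+,q_-\rangle}\big)\le2e^2\rho x^2.$$
The same bound holds with $\rho=1$. Therefore
$$\sum\big(\sqrt{\pi^+}-\sqrt{\pi^-}\big)^2\le\sum\frac{(\pi^+-\pi^-)^2}{\pi^++\pi^-}\lesssim\rho x^3.$$

Squared Hellinger distance is subadditive over independent sites. So the squared total variation distance for a block is
$$O\big(k\rho x^3/p\big)=O\big(n^2m/(pk^2)\big).$$
Let $k$ be the least multiple of $p$ above $Cn\sqrt{m/p}$. For large $C$, conditions (A) and (C) hold. Lemma 5 gives $R\gtrsim k^{-1/d}\gtrsim(p/(n^2m))^{1/(2d)}$.

**The term $(\eta/n)^{1/(d+1)}$.** We now let a few heavy sites cancel the evidence from all the light ones. Put $\ell=\lceil C\lambda\rceil$. If $\eta>(n\ell^2)^{-1/d}$, then $\eta>(\eta/(n\ell^2))^{1/(d+1)}$, and the first bound suffices. So assume $0<\eta\le(n\ell^2)^{-1/d}$.

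Take $\nu=\nu'=1000n$ and $v_i=0$. Let $k$ be the least multiple of $p$ above $C'(n\ell^2/\eta)^{d/(d+1)}$, and put $x=\nu/k$. By taking $C'$ large, we make both $x\ell^2$ and $hx\ell^2/\eta$ as small as we wish.

Let $x_0,\dots,x_\ell$ be the extrema of the Chebyshev polynomial of degree $\ell$, rescaled to $[\ell^{-2},1]$. Let $\beta_j$ be the Lagrange weights for evaluation at $x$, so that $\sum_j\beta_jx_j^q=x^q$ for $0\le q\le\ell$. Since $x<\ell^{-2}$, these weights alternate in sign. Hence $\sum_j|\beta_j|$ is the absolute value of the rescaled polynomial at $x$, which is at most $\big(\frac{\ell+1}{\ell-1}\big)^\ell\le9$.

Draw $(\nu w_i,\tau_i)$ with probabilities proportional to the following weights:

- $(x,1)$ has weight $1$;
- $(x_j,-\operatorname{sign}\beta_j)$ has weight $|\beta_j|(x/x_j)^2e^{2(x_j-x)}$.

Then
$$\mathbb EY\lesssim\sum_j|\beta_j|\big(x/x_j+x^2/x_j^2\big)\lesssim x\ell^2,$$
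so (A) and (B) hold. Let $Z\ge1$ be the total weight, and put $t=\nu w_i$. For $q\ge2$,
$$\mathbb E\big[\tau_ie^{-2t}t^q\big]=\frac{x^2e^{-2x}}Z\Big(x^{q-2}-\sum_j\beta_jx_j^{q-2}\Big).$$
This vanishes for $q\le\ell+2$, and its absolute value is always at most $10x^2$.

The law at a site depends on $s(i)$ only when the site receives $a\ge1$ source points and $a'\ge1$ target points. In that case it depends on $s(i)$ only through whether the two groups lie on the same support. The total variation distance at one site is thus at most
$$\sum_{a,a'\ge1}\frac{|\mathbb E[\tau_ie^{-2t}t^{a+a'}]|}{a!\,a'!}\le10x^2\sum_{q>\ell}\frac{2^q}{q!}.$$
Since $kx^2\le\nu$, condition (C) holds when the constant in $\ell$ is large. Lemma 5 gives
$$R\gtrsim\Big(\frac{\eta}{n\ell^2}\Big)^{\frac1{d+1}}\gtrsim\lambda^{-1/2}\Big(\frac\eta n\Big)^{\frac1{d+1}}.$$
This completes the proof of Theorem 1. ∎

### 4.3 Comparison with minimizing the empirical divergence

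The usual estimator minimizes $W(g\hat P,\hat Q)$, where $\hat P$ and $\hat Q$ are the empirical measures. Its guarantee of $m^{-1/d}$ cannot be improved in general.

**Theorem 4.** *For every $d\ge3$ there are $D$, $A$ and a family of two linear maps with the following property. For all $n_S\ge n_T=m$ there is a pair $P=Q\in\mathcal P$, with $\eta=0$, on which the usual estimator has loss at least $m^{-1/d}/4$ with probability at least $1/2$.*

*Proof.* Write $\mathbb R^D=\mathbb R^d\times\mathbb R^J$ and put $t=m^{-1/d}/2$. Let $P=Q$ be the law of $(z,te_j)$. Here $z$ is uniform on the ball of radius $1/2$, and the index $j$ is independent and uniform on $\{1,\dots,J\}$. The two maps are the identity and $g(z,v)=(z,v/2)$. The map $g$ has loss at least $t/2$.

Matching the samples by their first components shows that $\mathbb EW(\hat P,\hat Q)=O(t)$, with a constant depending only on $d$. So $W(\hat P,\hat Q)\le Kt$ with probability at least $3/4$, for some $K=K(d)$. Take an optimal coupling, and let $q$ be the mass of its pairs with equal indices.

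Applying $g$ lengthens such a pair by at most $t/2$. For a pair with different indices, it reduces the squared length by $3t^2/4$. Pairs with different indices and length at most $2Kt$ have mass at least $1/2-q$. Therefore
$$W(\hat P,\hat Q)-W(g\hat P,\hat Q)\ge\Big(\frac12-q\Big)\frac{3t}{16K}-\frac{qt}2.$$
This is positive when $q\le q_0$, for some $q_0=q_0(d)>0$.

Pairs longer than $2Kt/q_0$ have mass at most $q_0/2$. The expected fraction of source points that have a target point of the same index within that distance is at most $(2K/q_0)^d/J$. For large $J$, this fraction is at most $q_0/2$ with probability at least $3/4$. So the estimator selects $g$ with probability at least $1/2$. ∎

## 5 Discussion and Conclusion

We have determined the cost of aligning two arbitrary distributions from unpaired data. A good map can be found well below the resolution at which either distribution can be learned. In the term $(p/(n^2m))^{1/(2d)}$ the larger sample counts twice, and enough data from one domain removes the curse of dimensionality in the other. The gain over $n^{-1/d}$ shrinks as the shift becomes less exact, and it disappears at $\eta=n^{-1/d}$.

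The results support the proposal of [1] to judge alignments by local counts. After the harmonic correction, TDAS is an optimal criterion for exact linear shifts, up to logarithms. The empirical version of the loss itself is not.

The upper and lower bounds differ by logarithmic factors, and the constants depend on the ambient dimension. Both algorithms search a net, so they run in polynomial time only for fixed $p$ and $D$. For growing $p$, the lower bound requires independent switches, and families without them may be easier. Finally, we control only the divergence term in bounds such as [3]. The error of the best joint hypothesis remains, and matching the marginal distributions does not by itself make it small [21].
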